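# LOCAL OPTIMA OF NONLINEAR MULTI-VIEW CCA: WIDTH THRESHOLDS AND A SHARP 3/2 DOMINANCE EXPONENT FOR GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the recovery guarantees of nonlinear multi-view canonical correlation analysis (CCA) extend from global to local optima. We study the population nuclear-norm sum-of-correlations (SUMCOR) objective with a bounded number of views, Gaussian sources of largest dimension $m$, and square-integrable encoders of common width $d$. Let $t$ be the largest canonical correlation and $\alpha$ the weakest aggregate first-order correlation. Global optima recover the sources when $\alpha\gg t^2$. Local optima fall into three regimes. First, at $d=m$ no dominance margin suffices: a strict local maximizer can lose a source direction completely while $\alpha\ge t/2$ and $t\to0$. Second, one spare coordinate gives error $O(t^2/\alpha)$ at every local maximizer once $\alpha\ge Ct^{3/2}$. A five-view construction shows that the exponent $3/2$ is optimal for every $m<d\le 2m-\sqrt{8m}$. Third, for $d\ge 2m+1$ the condition relaxes to $\alpha\ge Ct^2$. Extending quadratic dominance to all local optima therefore requires asymptotically twice the source dimension, and this width suffices.

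## 1 INTRODUCTION

Multi-view CCA trains one encoder per view so that the outputs are strongly correlated (Kettenring, 1971; Andrew et al., 2013). For Gaussian sources, the Hermite expansion explains why this can undo an unknown nonlinear observation map. Linear source functions have correlation up to $t$, whereas functions orthogonal to them have correlation at most $t^2$ (Lancaster, 1958; Han et al., 2026a;b).

Anonymous (2027) turns this gap into guarantees under partial latent observability. Under *global first-order dominance*, a condition of the form $\alpha\gtrsim t^2$, every global maximizer of SUMCOR at the source dimension is affine in the sources. Two rank-constrained variants achieve the same under a pairwise condition. These results leave other local maximizers unconstrained, although training is a local search. This raises the question: *How much dominance, and how much width, make every local optimum retain the sources?*

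We answer it with two constructions and matching guarantees.

- **Minimum Capacity.** For every $m$, there are three-view models with arbitrarily strong dominance in which a strict local maximizer of width $m$ loses a source direction. The same example applies to Top-r and masked SUMCOR.
- **Below Double Width.** For $m<d\le2m-\sqrt{8m}$, a strict local maximizer can lose a source direction even when $\alpha\ge c\,t^{3/2}$, with $c=c(m,d)>0$. Global maximizers of these models have vanishing error as $t\to0$.
- **Matching Recovery.** Suppose each view has at most $\Delta$ neighbors. Every local maximizer has error at most $3\Delta t^2/\alpha$ if $d\ge m+1$ and $\alpha\ge8\Delta^2t^{3/2}$, or if $d\ge2m+1$ and $\alpha\ge20\Delta^2t^2$.

The exponent $3/2$ arises as a geometric mean. To acquire a missing shared direction, two views must each move an output coordinate toward it, and these two coordinates must be paired by the canonical bases of their edge. Moving a quadratic feature costs about $t^2$, and moving a linear feature costs about $t$. Partial observability allows every quadratic feature of either view to be paired with an almost linear feature of the other. The effective cost is then $\sqrt{t^2\cdot t}$. Beyond width $2m$, there are too few linear features for such a pairing.

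## 2 RELATED WORK

**Identifiability of nonlinear CCA.** Han et al. (2026a;b) prove two-view affine identifiability and multi-view subspace identifiability. The closest work is Anonymous (2027), from which we take the model, the objective and the dominance parameters. Feizi et al. (2017) give conditions for linear optimizers of a scalar network objective. These identifiability results concern global optima. To our knowledge, source recovery at local optima of nuclear-norm SUMCOR has not been analyzed before.

**Local optima of correlation objectives.** For two views, Arbel et al. (2026) construct an objective whose stable equilibria are all globally optimal and span leading nonlinear canonical subspaces. Linear multiset CCA is NP-hard in general (Rupnik et al., 2013). Won et al. (2021) give guarantees for locally optimal solutions of shared-basis trace-sum problems under a signal-plus-noise model. In our setting each edge has its own canonical bases, and both constructions exploit this freedom.

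**Overparameterization and frustration.** Using extra dimensions to remove bad local optima goes back to Burer & Monteiro (2003). McRae & Boumal (2024) show that two extra columns suffice for noiseless orthogonal synchronization on connected graphs; see also Ling (2026). Like that literature, we test second-order optimality along chosen tangent directions. Our conclusion concerns the retained sources, and the local optima need not be global. The three-vector pattern in our first construction adapts the canted state of an anisotropic triangular antiferromagnet (Miyashita & Kawamura, 1985).

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_*$ for the nuclear norm. Inner products of matrices are trace inner products. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order.

### 3.1 Multi-view Model and Learning Objective

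**Assumption 1 (Gaussian coordinate-subset model).** View $i\in[N]$ observes $x_i=g_i(s_i)$, where
$$s_i=B_iP_ic+\epsilon_i\in\mathbb R^{m_i}.$$
The vectors $c,\epsilon_1,\dots,\epsilon_N$ are independent standard Gaussians, $P_i$ selects $m_i$ coordinates, $B_i$ is invertible, and $g_i$ is a diffeomorphism onto its image.

Two views form an edge of $\mathcal E$ when they share a latent coordinate. Sums over $j$ run over the neighbors of $i$. Let $\Delta$ be the largest degree and $m=\max_i m_i$.

Let $\mathcal F_i$ be the space of centered square-integrable functions of $s_i$. Let $\Pi_i$ project onto the subspace $\mathcal L_i$ of linear functions. The operator $T_{ij}f=\mathbb E[f(s_j)\mid s_i]$ has adjoint $T_{ji}$. On linear functions it is represented by the cross-covariance $R_{ij}$ of the whitened sources. By the Hermite–Mehler expansion, $T_{ij}$ preserves Hermite degree and has norm $t_{ij}^n$ in degree $n$, where $t_{ij}=\|R_{ij}\|<1$. Put $t=\max t_{ij}$.

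Composition with $g_i$ is an $L^2$ isometry. A centered, whitened encoder of width $d$ is therefore an isometry $V_i:\mathbb R^d\to\mathcal F_i$. Write $\mathcal H_i$ for its range and $Q_i=I-V_iV_i^*$. The SUMCOR objective is
$$J(V)=\sum_{\{i,j\}\in\mathcal E}\|C_{ij}\|_*,\qquad C_{ij}=V_i^*T_{ij}V_j .\tag{1}$$

**Definition 1 (Recovery error).** The error of view $i$ is $e_i=\|Q_i\Pi_i\|$.

Thus $1-e_i^2$ is the population $R^2$ of the best affine readout of the worst source direction. Exact recovery means $e_i=0$. If $e_i=1$, some source direction is uncorrelated with the entire representation.

**Definition 2 (Local maximizers).** Local maximality refers to the $L^2$ topology. Up to output rotations, which leave $J$ unchanged, the encoders near $V$ are
$$V_i(Z)=(V_i+Z_i)(I+Z_i^*Z_i)^{-1/2},\qquad V_i^*Z_i=0 .\tag{2}$$
We call $V$ a *strict* local maximizer if $J(V(Z))\le J(V)-\eta\sum_i\|Z_i\|^2$ for some $\eta>0$ and all small $Z$.

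### 3.2 Global Identifiability Revisited

Define
$$\Gamma_i=\sum_j(T_{ij}T_{ij}^*)^{1/2},\quad G_i=\sum_j(R_{ij}R_{ij}^\top)^{1/2},\quad \alpha_i=\lambda_{\min}(G_i),\quad\beta_i=\sum_jt_{ij}^2,$$
and $\alpha=\min_i\alpha_i$. The positive operator $\Gamma_i$ commutes with $\Pi_i$. It equals $G_i$ on $\mathcal L_i$ and has norm at most $\beta_i\le\Delta t^2$ on $\mathcal L_i^\perp$.

*Global dominance* means $\alpha_i>\beta_i$ for all $i$. *Pairwise dominance* means that every nonzero singular value of each $R_{ij}$ exceeds $t_{ij}^2$. The condition $\alpha>0$ already implies that every visible latent coordinate is shared with another view.

**Proposition 1** (Anonymous, 2027, Theorem 4.1 and Lemma 4)**.** *Under Assumption 1:*

*(i) If global dominance holds and $m_i=d$ for all $i$, every global maximizer has $e_i=0$ for all $i$.*

*(ii) At any width, $J(V)\le\frac12\sum_i\operatorname{tr}(V_i^*\Gamma_iV_i)$.*

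The trace in (ii) is at most $\operatorname{tr}G_i-\alpha_ie_i^2+d\beta_i$. Encoders whose ranges contain the spaces $\mathcal L_i$ attain $J\ge\frac12\sum_i\operatorname{tr}G_i$. Hence, at any width $d\ge m$, global maximizers satisfy
$$\sum_i\alpha_ie_i^2\le d\sum_i\beta_i .\tag{3}$$
For fixed $N$ and $d$, their error vanishes as $\alpha/t^2\to\infty$.

## 4 THEORY

### 4.1 Minimum Capacity: Failure under Arbitrarily Strong Dominance

Our first result shows that Proposition 1(i) has no local counterpart, however large the dominance margin.

**Theorem 4.1 (Source loss at minimum capacity).** *For every $m\ge1$ and all sufficiently small $\varepsilon>0$, there is a three-view model satisfying Assumption 1 such that:*

1. *All views see the same $m$ latent coordinates, and all singular values of the $R_{ij}$ lie in $[\varepsilon/2,2\varepsilon]$. In particular, $\alpha\ge t/2$ and $\alpha_i/\beta_i\ge1/(8\varepsilon)$.*
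2. *At width $d=m$, SUMCOR has a strict local maximizer with $e_1=1$.*

*Proof sketch.* View 1 replaces a source direction by a quadratic feature. Views 2 and 3 keep that direction with opposite signs, and each adds a small multiple of the quadratic feature. The resulting three correlations have a negative product, so the linear signals reaching view 1 cancel. With suitable unequal loadings, the second variation is negative definite. Appendix B.2 gives the full proof. □

**Remark 1.** All overlap ranks here equal $d$, so Top-r and masked SUMCOR coincide with (1) and have the same local maximizer. The phenomenon also occurs at moderate correlations. For $m=1$, correlations $(r,r,\rho)$ work whenever $0<r<\rho$ and $r^2+\rho^2<1$ (Appendix B.2).

### 4.2 Below Double Width: A Lower Bound of Order $t^{3/2}$

Under partial observability, complete loss of a source direction persists almost up to twice the source dimension.

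**Theorem 4.2 (Source loss with spare coordinates).** *Let $m<d\le2m-\sqrt{8m}$. There is $c=c(m,d)>0$ such that, for all sufficiently small $t>0$, some five-view model satisfying Assumption 1 has the following properties:*

1. *Its largest source dimension is $m$, its largest canonical correlation is $t$, and $\alpha\ge c\,t^{3/2}$. Pairwise and global dominance both hold.*
2. *At width $d$, SUMCOR has a strict local maximizer with $e_i=1$ in two views.*

The range of widths is nonempty for $m\ge10$. In these models $\alpha_i/\beta_i\to\infty$, and (3) shows that global maximizers have error $O(t^{1/4})$.

*Proof sketch.* Two views share the latent that is to be lost. A hub gives each of them its own set of quadratic features. Each also has linear features shared only with a partner view. The hub tilts these linear features slightly toward the quadratic features of the opposite view. The tilts fix the canonical pairing between the two views, so that every quadratic feature faces an almost linear one. Appendix B.3 bounds the full second variation. □

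### 4.3 Recovery at Every Local Maximizer

The next theorem shows that these obstructions have the right order.

**Theorem 4.3 (Recovery at local maximizers).** *Under Assumption 1, suppose that either*

*(a) $d\ge m+1$ and $\alpha\ge8\Delta^2t^{3/2}$, or*

*(b) $d\ge2m+1$ and $\alpha\ge20\Delta^2t^2$.*

*Then every local maximizer of SUMCOR satisfies*
$$e_i\le3\beta_i/\alpha_i,\qquad i\in[N].\tag{4}$$
*If, in addition, $R_{ij}$ is square with $\sigma_{\min}(R_{ij})\ge5t_{ij}^2$ on every edge, then $e_i=0$ for all $i$.*

*Proof sketch.* A view that misses a source direction and has a spare coordinate has two output directions that are cheap to move. Rotating an edge's canonical basis then shows that its neighbors nearly miss the corresponding function too. Moving both endpoints bounds the strength of that function by a geometric mean of two costs, which gives (a). For $d>2m$, some paired direction is cheap at both endpoints, which gives (b). Stationarity then sharpens the error to (4). Appendix C gives the full proof. □

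In the models of Theorem 4.1 with small $\varepsilon$, a single extra coordinate per view therefore makes *every* local maximizer recover the sources exactly. Table 1 collects the three regimes.

**Table 1:** Dominance required at local maximizers as $t\to0$.

| Width | Sufficient for (4) | Error 1 can occur with |
|---|---|---|
| $d=m$ | no dominance margin | $\alpha\ge t/2$ |
| $m<d\le2m-\sqrt{8m}$ | $\alpha\ge8\Delta^2t^{3/2}$ | $\alpha\ge c(m,d)\,t^{3/2}$ |
| $2m<d<m(m+1)/2$ | $\alpha\ge20\Delta^2t^2$ | $\alpha=t^2/2$ |

The last entry is the familiar two-view obstruction. Take $m-1$ canonical correlations equal to $t$ and one equal to $t^2/2$. Then $m(m+1)/2-1$ linear and quadratic modes outrank the weak direction, so even a global maximizer omits it.

**Remark 2 (Sharpness of the error).** Under partial observability, (4) cannot be replaced by exact recovery. Deleting one latent from the models of Theorem 4.2 gives models that satisfy (a) and have a strict local maximizer with $e_i\asymp\beta_i/\alpha_i$ in some view (Appendix B.3).

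**Remark 3 (Larger widths).** For any integer $q\ge1$ and $d\ge2\binom{m+q}{q}-1$, every local maximizer satisfies $\alpha_ie_i^2\le5\Delta^2t^{q+1}$ (Appendix C.2, Step 2). This approximate guarantee needs neither dominance nor the joint spectral compatibility that Anonymous (2027) assumes for exact overcomplete recovery.

## 5 DISCUSSION

Extra width has a role even when every linear mode dominates every nonlinear one. It supplies the directions along which an encoder can leave a poor solution. One spare coordinate makes recovery at all local optima possible. Asymptotically, a doubling is needed before the dominance exponent for global optima applies.

Our results concern the population objective in function space. The constructions give no lower bound on the size of the basins, and we make no claim about how often randomly initialized networks reach them.

**Future Work.** We leave open the widths $2m-\sqrt{8m}<d\le2m$ and the best dependence of the constants on $\Delta$ and $m$. Theorem 4.2 uses unequal source dimensions, and we do not know whether equal dimensions permit a better exponent.

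## A FIRST- AND SECOND-ORDER CONDITIONS

Choose polar decompositions $C_{ij}=S_{ij}U_{ij}$, with $S_{ij}\succeq0$, $U_{ij}\in O(d)$ and $U_{ji}=U_{ij}^\top$. Put
$$\Lambda_i=\sum_jS_{ij}\preceq\Delta t\,I,\qquad\|Z\|_\Lambda^2=\sum_i\operatorname{tr}(\Lambda_iZ_i^*Z_i),\qquad E_{ij}=Z_i^*T_{ij}V_j+V_i^*T_{ij}Z_j.$$
Orient the edges arbitrarily. For $Z$ as in (2) and skew-symmetric matrices $\Omega_{ij}$, define
$$\Phi(Z,\Omega)=\sum_{\{i,j\}\in\mathcal E}\Big[2\langle U_{ij},Z_i^*T_{ij}Z_j\rangle+2\langle\Omega_{ij},E_{ij}U_{ji}\rangle-\operatorname{tr}(\Omega_{ij}^\top S_{ij}\Omega_{ij})\Big].$$

**Lemma 1 (Optimality conditions).** *Every local maximizer satisfies*
$$\sum_jT_{ij}V_jU_{ji}=V_i\Lambda_i,\qquad i\in[N],\tag{5}$$
*and $\Phi(Z,\Omega)\le\|Z\|_\Lambda^2$ for all $Z,\Omega$. Conversely, suppose that all $C_{ij}$ are invertible, (5) holds, and $\Phi\le\kappa\|Z\|_\Lambda^2$ for some fixed $\kappa<1$. Then $V$ is a strict local maximizer.*

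*Proof.* Expanding (2) gives
$$C_{ij}(Z)=C_{ij}+E_{ij}+Z_i^*T_{ij}Z_j-\tfrac12Z_i^*Z_iC_{ij}-\tfrac12C_{ij}Z_j^*Z_j+O(\|Z\|^3).$$
Apply $\|C_{ij}(Z)\|_*\ge\langle e^{\Omega_{ij}}U_{ij},C_{ij}(Z)\rangle$ and expand the exponential. Since $\langle\Omega_{ij},S_{ij}\rangle=0$,
$$J(V(Z))\ge J(V)+\sum_i\Big\langle Z_i,\sum_jT_{ij}V_jU_{ji}\Big\rangle+\tfrac12\big(\Phi(Z,\Omega)-\|Z\|_\Lambda^2\big)+O\big((\|Z\|+\|\Omega\|)^3\big).\tag{6}$$
At a local maximizer the linear term must vanish. Hence $\sum_jT_{ij}V_jU_{ji}$ has range in $\mathcal H_i$, and applying $V_i^*$ gives (5). Scaling $(Z,\Omega)$ to zero then gives the quadratic inequality.

For the converse, the orthogonal polar factor is smooth near an invertible matrix. Thus (6) is an equality for some $\Omega=O(\|Z\|)$. The claim follows because every $\Lambda_i$ is positive definite. □

## B CONSTRUCTIONS OF STRICT LOCAL MAXIMIZERS

### B.1 Diagonal models

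Diagonal matrices $B_i$ realize any whitened source coordinates
$$a_{ik}c_k+(1-a_{ik}^2)^{1/2}\epsilon_{ik},\qquad 0<a_{ik}<1.$$
We call $a_{ik}$ a *loading*, and set it to zero when view $i$ does not see $c_k$.

Let $\phi_\nu$ be the normalized Hermite product with multi-index $\nu$, evaluated in the view under consideration. Let $\ell_k$ be the linear mode of coordinate $k$. Then
$$T_{ij}\phi_\nu=\prod_k(a_{ik}a_{jk})^{\nu_k}\,\phi_\nu .$$
We call this coefficient the *weight* of the mode on the edge.

Both constructions use encoders $V_i=(h_{i,a})_{a=1}^d$ in which different *channels* $a$ involve disjoint sets of modes. Then $C_{ij}$ is diagonal. Its entries will be $u_{ij,a}\sigma_{ij,a}$, with $u_{ij,a}=\pm1$ and $\sigma_{ij,a}>0$. Condition (5) says that $\sum_ju_{ij,a}T_{ij}h_{j,a}$ is parallel to $h_{i,a}$. The multiplier is then $\lambda_{i,a}=\sum_j\sigma_{ij,a}$.

Let $z_{i,a}\in\mathcal H_i^\perp$ be the columns of $Z_i$, so that $\|Z\|_\Lambda^2=\sum\lambda_{i,a}\|z_{i,a}\|^2$. Maximizing over each entry of $\Omega$ gives $\max_\Omega\Phi=\Phi_1+\Phi_2$, where
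$$\Phi_1=2\sum_{\{i,j\}}\sum_au_a\langle z_{i,a},T_{ij}z_{j,a}\rangle,\qquad\Phi_2=\sum_{\{i,j\}}\sum_{a<b}\frac{(u_bE_{ab}-u_aE_{ba})^2}{\sigma_a+\sigma_b}.\tag{7}$$
Here edge indices are suppressed, and
$$E_{ab}=\langle z_{i,a},T_{ij}h_{j,b}\rangle+\langle z_{j,b},T_{ji}h_{i,a}\rangle .$$
All asymptotic estimates below are for $\varepsilon\to0$ with the other parameters fixed, and are uniform in $Z$.

### B.2 Proof of Theorem 4.1

**Step 1: Model and stationary encoders.** Use the loadings
$$a_{11}=\tfrac12\sqrt\varepsilon,\qquad a_{21}=a_{31}=\sqrt\varepsilon,\qquad a_{i2}=\sqrt{2\varepsilon},\qquad a_{ik}=\sqrt\varepsilon\quad(k\ge3),$$
keeping only coordinates $k\le m$. The canonical correlations lie in $[\varepsilon/2,2\varepsilon]$, with $\alpha=\varepsilon$ and $\beta_i\le8\varepsilon^2$.

Let $\psi$ be the pure quadratic mode of coordinate $\min(2,m)$. Let $w$ be its weight on edges 12 and 13, and $w'$ its weight on edge 23. Both are of order $\varepsilon^2$. For small $\varepsilon$, every other nonlinear mode has weight at most $w/2$ on edges 12 and 13.

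Set $\sin\theta=w/(\varepsilon+w')$. Take $h_{i,k}=\ell_k$ for $k\ge2$, and
$$h_{1,1}=\psi,\qquad h_{2,1}=\cos\theta\,\ell_1+\sin\theta\,\psi,\qquad h_{3,1}=-\cos\theta\,\ell_1+\sin\theta\,\psi .$$
Since $\ell_1\perp\mathcal H_1$, we have $e_1=1$.

In channel 1, edges 12 and 13 have correlation $w\sin\theta>0$. Edge 23 has correlation $-\varepsilon\cos^2\theta+w'\sin^2\theta<0$. Moreover,
$$T_{12}h_{2,1}+T_{13}h_{3,1}=2w\sin\theta\,\psi,\qquad T_{21}h_{1,1}-T_{23}h_{3,1}=\varepsilon h_{2,1},$$
and view 3 is symmetric. Hence (5) holds, with
$$\lambda_{1,1}=\frac{2w^2}{\varepsilon+w'},\qquad\lambda_{2,1}=\lambda_{3,1}=\varepsilon.$$
For $k\ge2$ we have $\sigma_{ij,k}\ge\varepsilon$ and $\lambda_{i,k}\ge2\varepsilon$.

**Step 2: Bounding $\Phi_1$.** An orthonormal basis of $\mathcal H_i^\perp$ consists of the nonlinear modes other than $\psi$ and one further vector $f_i$, where
$$f_1=\ell_1,\qquad f_2=-\sin\theta\,\ell_1+\cos\theta\,\psi,\qquad f_3=\sin\theta\,\ell_1+\cos\theta\,\psi.$$
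For $j=2,3$ we have $|\langle f_1,T_{1j}f_j\rangle|=\frac\varepsilon2\sin\theta\le w/2$, so $\|Q_1T_{1j}Q_j\|\le w/2$. Also $\|Q_2T_{23}Q_3\|=O(\varepsilon^2)$. Channel 1 on edges 12 and 13 therefore contributes at most
$$\sum_{j=2,3}w\|z_{1,1}\|\|z_{j,1}\|\le\frac12\sum_{j=2,3}\Big(\frac{w^2}{\varepsilon}\|z_{1,1}\|^2+\varepsilon\|z_{j,1}\|^2\Big)\le\big(\tfrac12+o(1)\big)\sum_i\lambda_{i,1}\|z_{i,1}\|^2.$$
In every other term both multipliers are at least $\varepsilon$. Those terms total $o(1)\|Z\|_\Lambda^2$.

**Step 3: Bounding $\Phi_2$.** For $k\ge2$ we have $Q_iT_{ij}h_{j,k}=0$. Thus only channel pairs $\{1,k\}$ contribute, and they involve only the vectors $z_{i,k}$. Their denominators are at least $\varepsilon$. The norm $\|Q_iT_{ij}h_{j,1}\|$ is at most $\varepsilon/2$ for $i=1$, and is $O(\varepsilon^2)$ otherwise. Hence
$$\Phi_2\le\frac\varepsilon2\sum_{k\ge2}\|z_{1,k}\|^2+o(1)\|Z\|_\Lambda^2\le\frac14\sum_{k\ge2}\lambda_{1,k}\|z_{1,k}\|^2+o(1)\|Z\|_\Lambda^2.$$
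Together with Step 2, this gives $\Phi\le(\frac12+o(1))\|Z\|_\Lambda^2$. Lemma 1 completes the proof. □

*The scalar family in Remark 1.* Take loadings $(r/\sqrt\rho,\sqrt\rho,\sqrt\rho)$ and $\sin\theta=r^2/(\rho+\rho^2)<1/2$. The calculation in Step 1 gives multipliers $(2r^2\sin\theta,\rho,\rho)$, and $\Phi_2=0$.

The form $\|Z\|_\Lambda^2-\Phi_1$ splits into $3\times3$ blocks with these multipliers on the diagonal. On the vectors $f_i$, the entries 12, 13, 23 are $(r\sin\theta,\,-r\sin\theta,\,\rho^2-r^2\sin\theta)$. In degree $n\ge3$ they are $(-r^n,-r^n,\rho^n)$. Passing to the sum and difference of the last two coordinates reduces positive definiteness to
$$r^2(1-r^2)<\rho^2(1-\rho^2)\qquad\text{and}\qquad r^{2n-4}(1+\rho)<1+\rho^{n-1},$$
respectively. Both follow from $r<\rho$ and $r^2+\rho^2<1$. The blocks converge to a positive diagonal matrix, so the bound is uniform in $n$.

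### B.3 Proof of Theorem 4.2

**Step 1: Model.** Put $p=2m-d\ge\sqrt{8m}$ and $n=m-p+1$. Split $p-2$ latent coordinates as evenly as possible into groups $K_1$ and $K_2$. Each group supports at least
$$(p-3)(p-1)/8\ \ge\ m-p/2\ \ge\ n$$
quadratic modes.

Choose $b_k\in[1,2]$ so that the numbers $\omega_\nu=\prod_kb_k^{\nu_k}\in[1,4]$ are distinct over all quadratic modes. Let $\mathcal M_1$ consist of the $n$ quadratic modes of $K_1$ with largest $\omega_\nu$, and define $\mathcal M_2$ likewise. Call these modes *selected*.

By distinctness, there is $\kappa\in[\frac12,1)$ with two properties. First, $\omega_\xi\le\kappa\omega_\nu$ whenever $\nu$ is selected and $\xi$ is an unselected quadratic mode of the same group. Second, for distinct selected $\nu,\xi$,
$$\frac{\omega_\nu^2\omega_\xi+\omega_\xi^2\omega_\nu}{\omega_\nu^3+\omega_\xi^3}\le\kappa.\tag{8}$$
Fix $\delta\in(0,\frac18]$ such that $\kappa+\sqrt\delta+\delta^2+256d\delta^4<1$.

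Add one latent $y_\nu$ for each selected mode, and one further latent $c_\star$. The five views $0,1,1',2,2'$ have the following loadings.

| Latent | View $0$ | Views $1,1'$ | Views $2,2'$ |
|---|---|---|---|
| $k\in K_1$ | $b_k\varepsilon^{1/8}$ | $\varepsilon^{7/8}$ | $\delta\varepsilon^{7/8}$ |
| $k\in K_2$ | $b_k\varepsilon^{1/8}$ | $\delta\varepsilon^{7/8}$ | $\varepsilon^{7/8}$ |
| $y_\nu$, $\nu\in\mathcal M_1$ | $0$ | $0$ | $\sqrt{\delta\varepsilon/\omega_\nu}$ |
| $y_\nu$, $\nu\in\mathcal M_2$ | $0$ | $\sqrt{\delta\varepsilon/\omega_\nu}$ | $0$ |

Only views $1$ and $2$ see $c_\star$, each with loading $(\delta\varepsilon^{3/2})^{1/2}$. These two views have the largest source dimension, $(p-2)+n+1=m$.

For small $\varepsilon$, we have $t=\varepsilon\max_kb_k$, $\alpha=\delta\varepsilon^{3/2}\ge\delta(t/2)^{3/2}$, and $\beta_i\le16\varepsilon^2$. Every nonzero canonical correlation is at least $\delta^2\varepsilon^{7/4}$. This proves the first claim.

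**Step 2: Stationary encoders.** There are $(p-2)+2n=d$ channels.

- For $k\in K_1\cup K_2$, every view uses $\ell_k$.
- For $\nu\in\mathcal M_1$, views $0,1,1'$ use the *quadratic* feature $\phi_\nu$. Views $2,2'$ use the *mixed* feature $\cos\theta_\nu\,\ell_{y_\nu}+\sin\theta_\nu\,\phi_\nu$.
- For $\nu\in\mathcal M_2$, exchange the roles of $\{1,1'\}$ and $\{2,2'\}$.

The angles are
$$\sin\theta_\nu=\frac{\delta^2\omega_\nu\varepsilon^2+2\delta^2\varepsilon^{7/2}}{\delta\varepsilon/\omega_\nu-\delta^4\varepsilon^{7/2}}=(1+o(1))\,\delta\omega_\nu^2\varepsilon .$$
All $C_{ij}$ are diagonal with positive entries. No channel uses $\ell_\star$, so $e_1=e_2=1$.

Condition (5) is automatic at linear and quadratic features, since the view sees only one mode of that channel. At the mixed feature of view 2 with $\nu\in\mathcal M_1$,
$$\sum_jT_{2j}h_{j,\nu}=\frac{\delta\varepsilon}{\omega_\nu}\cos\theta_\nu\,\ell_{y_\nu}+\big(\delta^2\omega_\nu\varepsilon^2+2\delta^2\varepsilon^{7/2}+\delta^4\varepsilon^{7/2}\sin\theta_\nu\big)\phi_\nu=\frac{\delta\varepsilon}{\omega_\nu}h_{2,\nu}.$$
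The other mixed features are symmetric, so (5) holds. Linear channels have multipliers at least $\delta\varepsilon$. For $\nu\in\mathcal M_1$,
$$\lambda_{1,\nu}=\lambda_{1',\nu}\ge\omega_\nu\varepsilon^2,\qquad\lambda_{0,\nu}\ge2\omega_\nu\varepsilon^2,\qquad\lambda_{2,\nu}=\lambda_{2',\nu}=\delta\varepsilon/\omega_\nu.\tag{9}$$
Let $\|Z\|_{\rm quad}^2$ and $\|Z\|_{\rm mix}^2$ be the disjoint parts of $\|Z\|_\Lambda^2$ belonging to quadratic and mixed features.

**Step 3: Bounding $\Phi_1$.** The mode $\ell_\star$ contributes only on edge 12, with weight $\delta\varepsilon^{3/2}$. By (9), every channel satisfies
$$\lambda_{1,a}\lambda_{2,a}\ge\delta\varepsilon^3.$$
The arithmetic–geometric mean inequality bounds the contribution of $\ell_\star$ by $\sqrt\delta\,\|Z\|_\Lambda^2$.

A unit vector in $\mathcal H_i^\perp$ orthogonal to $\ell_\star$ has linear part of norm $O(\varepsilon)$. The rest of $Q_iT_{ij}Q_j$ therefore has norm at most $t_{ij}^2+O(\varepsilon^3)=O(\varepsilon^2)$. All multipliers are at least $\varepsilon^2$, and those of non-quadratic features are at least $\delta\varepsilon/4$. Hence terms with a non-quadratic endpoint total $O(\varepsilon^{1/2})\|Z\|_\Lambda^2$.

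By symmetry, it remains to treat $\nu\in\mathcal M_1$ on edges $11'$, $01$ and $01'$. Since $t_{11'}\le\delta\varepsilon$, the first edge and its symmetric counterpart contribute at most $(\delta^2+o(1))\|Z\|_\Lambda^2$.

The space $\mathcal H_0^\perp$ is spanned by unselected nonlinear modes. On edges $01$ and $01'$ their weights are:

- at most $\kappa\omega_\nu\varepsilon^2$ for quadratic modes of $K_1$;
- at most $4\delta\varepsilon^2$ for quadratic modes involving $K_2$;
- $O(\varepsilon^3)$ in higher degrees.

All are at most $\kappa\omega_\nu\varepsilon^2$. The two edges therefore contribute at most
$$2\kappa\omega_\nu\varepsilon^2\|z_{0,\nu}\|\big(\|z_{1,\nu}\|+\|z_{1',\nu}\|\big)\le\kappa\sum_{i\in\{0,1,1'\}}\lambda_{i,\nu}\|z_{i,\nu}\|^2 .$$
Altogether,
$$\Phi_1\le\kappa\|Z\|_{\rm quad}^2+\big(\sqrt\delta+\delta^2+o(1)\big)\|Z\|_\Lambda^2.\tag{10}$$

**Step 4: Bounding $\Phi_2$.** Each summand of $\Phi_2$ is the square of a signed sum of four terms of the form
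$$\langle z_{i,a},T_{ij}h_{j,b}\rangle\big/\sqrt{\sigma_{ij,a}+\sigma_{ij,b}},\qquad a\ne b .$$
Such a term vanishes unless $h_{i,b}$ is mixed. By symmetry take $i=2$ and $b=\nu\in\mathcal M_1$. Then $Q_2T_{2j}h_{j,\nu}=x_{j,\nu}f_\nu$ for a scalar $x_{j,\nu}$, where the vectors
$$f_\nu=-\sin\theta_\nu\,\ell_{y_\nu}+\cos\theta_\nu\,\phi_\nu$$
are orthonormal. The squared term is at most $\chi\,\lambda_{2,a}\|z_{2,a}\|^2$, where
$$\chi=\frac{x_{j,\nu}^2}{\lambda_{2,a}(\sigma_{2j,a}+\sigma_{2j,\nu})}.$$
Using $\lambda_{2,a}\ge\varepsilon^2$ gives the following bounds.

| Case | Size of $x_{j,\nu}$ | Denominator used | $\chi$ |
|---|---|---|---|
| $j=2'$ | $O(\varepsilon^2)$ | $\sigma_{2j,\nu}\asymp\varepsilon$ | $O(\varepsilon)$ |
| $j\in\{1,1'\}$ | $O(\varepsilon^{7/2})$ | $\sigma_{2j,\nu}\asymp\varepsilon^{9/2}$ | $O(\varepsilon^{1/2})$ |
| $j=0$, $a$ linear | $\le4\delta^2\varepsilon^2$ | $\sigma_{20,a}\ge\delta\varepsilon$ | $O(\varepsilon)$ |
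| $j=0$, $a\in\mathcal M_2$ | $\le4\delta^2\varepsilon^2$ | $\sigma_{20,a}\ge\varepsilon^2$ | $\le16\delta^4$ |

Each $z_{i,a}$ occurs in at most $4d$ terms. The summands made of these cases therefore total at most $(256d\delta^4+o(1))\|Z\|_\Lambda^2$.

The remaining summands belong to edge $20$ and pairs $\{\nu,\xi\}\subset\mathcal M_1$, or to their symmetric counterparts. By Cauchy–Schwarz,
$$\frac{\big(x_{0,\nu}\langle z_{2,\xi},f_\nu\rangle-x_{0,\xi}\langle z_{2,\nu},f_\xi\rangle\big)^2}{\sigma_{20,\nu}+\sigma_{20,\xi}}\le\frac{x_{0,\nu}^2/\lambda_{2,\xi}+x_{0,\xi}^2/\lambda_{2,\nu}}{\sigma_{20,\nu}+\sigma_{20,\xi}}\Big(\lambda_{2,\xi}\langle z_{2,\xi},f_\nu\rangle^2+\lambda_{2,\nu}\langle z_{2,\nu},f_\xi\rangle^2\Big).$$
Here $x_{0,\nu}\sim\delta^2\omega_\nu\varepsilon^2$ and $\sigma_{20,\nu}\sim\delta^3\omega_\nu^3\varepsilon^3$. By (9), the prefactor on the right converges to the left side of (8). Summing over pairs and applying Bessel's inequality to the $f_\nu$ gives
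$$\Phi_2\le\kappa\|Z\|_{\rm mix}^2+\big(256d\delta^4+o(1)\big)\|Z\|_\Lambda^2.\tag{11}$$
By (10), (11) and the choice of $\delta$, Lemma 1 applies for small $\varepsilon$. □

*The example in Remark 2.* Delete $c_\star$ and keep the encoders. The same proof applies without the $\ell_\star$ term. Now $\alpha_i\asymp\varepsilon$ and $\beta_i\asymp\varepsilon^2$ in every view, so condition (a) holds for small $\varepsilon$. However, $e_2=\max_{\nu\in\mathcal M_1}\sin\theta_\nu\asymp\varepsilon$.

## C RECOVERY AT LOCAL MAXIMIZERS

Throughout this appendix, $V$ is a local maximizer and $d\ge m+1$.

### C.1 Multipliers and edge inequalities

**Lemma 2 (Small multipliers).** *We have $e_i\,\lambda_{m_i}(\Lambda_i)\le\beta_i$. If $q\ge1$ and $n_q:=\binom{m+q}q-1<d$, then $\lambda_{n_q+1}(\Lambda_i)\le\Delta t^{q+1}$.*

*Proof.* Projecting (5) onto $\mathcal L_i^\perp$ gives $\|(I-\Pi_i)V_i\Lambda_i\|\le\beta_i$. Suppose $\lambda=\lambda_{m_i}(\Lambda_i)>0$, and let $\mathcal W$ be spanned by $m_i$ leading eigenvectors. Every unit vector of $V_i\mathcal W$ is within $\beta_i/\lambda$ of $\mathcal L_i$. These two spaces have equal dimension, so the same holds with their roles exchanged. Hence $e_i\le\beta_i/\lambda$.

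Centered polynomials of degree at most $q$ form a space of dimension at most $n_q$. So the span of $n_q+1$ leading eigenvectors contains a unit vector $u$ with $V_iu$ orthogonal to all these polynomials. By (5),
$$\lambda_{n_q+1}(\Lambda_i)\le u^\top\Lambda_iu=\sum_j\langle T_{ji}V_iu,V_jU_{ji}u\rangle\le\Delta t^{q+1}.\qquad\square$$

For an ordered edge $(i,j)$, write
$$S=S_{ij},\qquad X=Q_iT_{ij}V_jU_{ji},\qquad D=Q_iT_{ij}Q_j .$$

**Lemma 3 (Edge inequalities).** *For every unit vector $u\in\mathbb R^d$,*
$$\|D\|^2\le(u^\top\Lambda_iu)\,(u^\top U_{ij}\Lambda_jU_{ji}u).\tag{12}$$
*If $\mu>0$ and $\lambda_{d-1}(\Lambda_i)\le\mu$, then*
$$\|X(S+\mu I)^{-1/2}\|^2\le\mu.\tag{13}$$

*Proof.* Let $w\in\mathcal H_i^\perp$ and $w'\in\mathcal H_j^\perp$ be unit vectors. In Lemma 1, take $Z_i=a\,wu^\top$ and $Z_j=b\,w'(U_{ji}u)^\top$, with all other variables zero. Then
$$2ab\langle w,T_{ij}w'\rangle\le a^2u^\top\Lambda_iu+b^2u^\top U_{ij}\Lambda_jU_{ji}u$$
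for all real $a,b$. This proves (12).

For (13), put $x=X^*w$ and $y=(S+\mu I)^{-1}x$. The span of the two lowest eigenvectors of $\Lambda_i$ contains a unit vector $u\perp y$. It satisfies $u^\top Su\le u^\top\Lambda_iu\le\mu$. Take $Z_i=wu^\top$ and $\Omega_{ij}=uy^\top-yu^\top$, with all other variables zero. Then $E_{ij}U_{ji}=ux^\top$, and
$$\langle\Omega_{ij},ux^\top\rangle=x^\top y,\qquad\operatorname{tr}(\Omega_{ij}^\top S\Omega_{ij})=\|y\|^2u^\top Su+y^\top Sy\le x^\top y.$$
Lemma 1 gives $x^\top y\le\Phi\le\mu$, which is (13). □

### C.2 Proof of Theorem 4.3

Either hypothesis implies $\alpha_i\ge8\beta_i$. We first show that $e_i\le1/2$. When $e_i>0$, fix a unit vector $w\in\mathcal H_i^\perp$ with $\|\Pi_iw\|=e_i$.

**Step 1: One spare coordinate.** Put $\mu=\min(\beta_i/e_i,\Delta t)$. Since $d-1\ge m_i$, Lemma 2 gives $\lambda_{d-1}(\Lambda_i)\le\mu$. Apply (13), and apply (12) to a lowest eigenvector of $\Lambda_i$. For every neighbor $j$,
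$$\|T_{ji}w\|^2=\|X^*w\|^2+\|D^*w\|^2\le\mu(t+\mu)+\mu\Delta t\le3\Delta^2t^3/e_i .$$
On the other hand, let $v$ be the unit coefficient vector of $\Pi_iw/e_i$. Degree preservation gives
$$\sum_j\|T_{ji}w\|\ge e_i\sum_j\|R_{ij}^\top v\|\ge e_i\,v^\top G_iv\ge e_i\alpha_i .$$
Thus $e_i^3\le3\Delta^4t^3/\alpha_i^2$. Under (a), this gives $e_i\le1/2$.

**Step 2: Double width.** Suppose $d\ge2n_q+1$ and put $\mu=\Delta t^{q+1}$. Hypothesis (b) corresponds to $q=1$. By Lemma 2, the spectral subspace $\mathcal W_i$ on which $\Lambda_i\preceq\mu I$ has dimension at least $d-n_q$. This is at least two and exceeds $d/2$. Hence $\mathcal W_i\cap U_{ij}\mathcal W_j\ne\{0\}$, and (12) gives $\|D\|\le\mu$.

Fix an edge and write $T=T_{ij}$, $\widetilde S=S+\mu I$, $\widetilde V_j=V_jU_{ji}$ and $Y=Q_jT^*V_i$. Applying (13) at both endpoints gives
$$\|X\widetilde S^{-1/2}\|^2\le\mu,\qquad\|Y\widetilde S^{-1/2}\|^2\le\mu.$$
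Set $F=V_i+X\widetilde S^{-1}$ and $F'=\widetilde V_j+Y\widetilde S^{-1}$. Then $F^*F\succeq I$ and $F'^*F'\preceq2I$. The block decomposition $T=V_iS\widetilde V_j^*+X\widetilde V_j^*+V_iY^*+D$ becomes
$$T=F\widetilde SF'^*+K,\qquad K=-\mu V_i\widetilde V_j^*+\big(D-X\widetilde S^{-1}Y^*\big).$$
The operator $K$ is block diagonal, so $\|K\|\le2\mu$. Consequently,
$$TT^*\preceq4F\widetilde S^2F^*+8\mu^2I\preceq4(F\widetilde SF^*)^2+8\mu^2I\preceq\big(2F\widetilde SF^*+3\mu I\big)^2.$$
The square root is operator monotone and $V_i^*w=0$, so
$$\langle w,(TT^*)^{1/2}w\rangle\le2\|\widetilde S^{-1/2}X^*w\|^2+3\mu\le5\mu .$$
Summing over neighbors yields
$$\alpha_ie_i^2\le\langle w,\Gamma_iw\rangle\le5\Delta^2t^{q+1}.$$
This proves Remark 3, and gives $e_i\le1/2$ under (b).

**Step 3: Sharpening the error.** Let $A_i\in\mathbb R^{m_i\times d}$ represent $\Pi_iV_i$. Since $e_i\le1/2$ in every view, $\frac34I\preceq A_iA_i^\top\preceq I$. Put $M=A_i^\top R_{ij}A_j$. Then $\|C_{ij}-M\|\le t_{ij}^2$, and
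$$\tfrac34\big(A_i^\top(R_{ij}R_{ij}^\top)^{1/2}A_i\big)^2\preceq\tfrac34A_i^\top R_{ij}R_{ij}^\top A_i\preceq MM^\top\preceq2\big(S_{ij}+t_{ij}^2I\big)^2 .$$
Taking square roots and summing over $j$ gives
$$\Lambda_i\succeq\sqrt{3/8}\;\alpha_iA_i^\top A_i-\beta_iI.$$
Since $\frac34\sqrt{3/8}-\frac18>\frac13$, it follows that
$$u^\top\Lambda_iu\ge\tfrac13\alpha_i\|u\|^2\qquad\text{for all }u\in(\ker A_i)^\perp.\tag{14}$$
This subspace has dimension $m_i$. Hence $\lambda_{m_i}(\Lambda_i)\ge\alpha_i/3$, and Lemma 2 gives (4).

**Step 4: Exact recovery.** Assume the additional condition and put $e=\max_ie_i\le1/2$. Rotate the outputs so that $V_i=[V_i',V_i'']$, where the $d-m_i$ columns of $V_i''$ span $\mathcal H_i\cap\mathcal L_i^\perp$. Then $W_i=(I-\Pi_i)V_i'$ has norm $e_i$, and its range is orthogonal to that of $V_i''$.

On an edge we have $m_i=m_j$, and the corresponding blocks of $C=C_{ij}$ satisfy
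$$\sigma_{\min}(C^{11})\ge\big(\tfrac{15}4-\tfrac14\big)t_{ij}^2\ge3t_{ij}^2,\qquad\|C^{12}\|,\|C^{21}\|\le e\,t_{ij}^2,\qquad\|C^{22}\|\le t_{ij}^2.$$
For $U=U_{ij}$, the symmetry of $CU^\top$ gives
$$C^{11}(U^{21})^\top+C^{12}(U^{22})^\top=U^{11}(C^{21})^\top+U^{12}(C^{22})^\top .$$
Orthogonality implies $\|U^{12}\|^2=\|U^{21}\|^2=1-\sigma_{\min}(U^{11})^2$. Thus $3\|U^{21}\|\le2e+\|U^{21}\|$, so both off-diagonal blocks of $U$ have norm at most $e$.

Now project the first block column of (5) onto $(\mathcal L_i\oplus\operatorname{ran}V_i'')^\perp$. This gives
$$\|W_i\Lambda_i^{11}\|\le\sum_jt_{ij}^2\big(\|W_j\|+\|U_{ji}^{21}\|\big)\le2\beta_ie .$$
By (14), $\Lambda_i^{11}\succeq\frac13\alpha_iI$. Therefore $e_i\le6\beta_ie/\alpha_i\le\frac34e$ for every $i$, which forces $e=0$. □
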